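\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}
\usepackage{geometry}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{coro}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\Psym}{\mathcal{P}_{\mathrm{sym}}\left(X^N\right)}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Var}{Var}

\title{Support of Optimizers for Repulsive Multi-Marginal Optimal Transport on Finite State Spaces:\\ A Proof by a Single Exchange}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace{-12mm}

\begin{quote}
\footnotesize
\noindent{\bf Abstract.} V\"ogler proved the following for symmetric optimal transport with $N$ uniform marginals on $\ell$ sites and a pair-cost with a sufficiently large diagonal: every configuration in the support of an optimizer occupies each site $\lfloor N/\ell\rfloor$ or $\lceil N/\ell\rceil$ times. We prove this theorem by exchanging one block of particles between two configurations. The argument needs no information about extreme points and works for every marginal. It also lowers the factor $\ell N^{\ell+1}$ in the threshold for the diagonal to $\min\{\ell,2N-2\}$. A model problem shows that, for general marginals, this factor is within $2$ of the best possible one, which we determine.
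\end{quote}

\section{Introduction}
\label{sec:Intro}

Multi-marginal optimal transport (OT) asks for the cheapest joint distribution of $N$ particles whose individual distributions are prescribed. With a repulsive pair interaction it describes strongly correlated electrons \cite{BDG12,CFK13}. We study the version in which the particles live on a finite set $X$ of $\ell$ sites, where $N,\ell\geq 2$:
\begin{equation}
\label{eq:Problem}
\textrm{Minimize } \int_{X^N} c\,d\gamma \textrm{ over } \gamma\in\Psym \textrm{ subject to } \gamma\mapsto\lambda.
\end{equation}
The notation follows \cite{Vo19}. The set $\Psym$ consists of the probability measures on $X^N$ that are invariant under permutations of the coordinates, and $\gamma\mapsto\lambda$ means that the one-point marginals of $\gamma$ equal the given probability measure $\lambda=(\lambda_a)_{a\in X}$. The uniform measure on $X$ is $\overline{\lambda}$. The operator $S$ averages a measure on $X^N$ over all permutations of the coordinates. The cost is
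\begin{equation*}
c(x)=\sum_{1\leq i<j\leq N}v(x_i,x_j)
\end{equation*}
for a symmetric pair-potential $v:X^2\to\mathbb{R}$, and we put
\begin{equation*}
m:=\min_{a\neq b}v(a,b),\qquad M:=\max_{a\neq b}v(a,b),\qquad \Delta:=M-m.
\end{equation*}
Let $n_a(x):=|\{i:x_i=a\}|$ be the occupation number of the site $a$. Under any admissible $\gamma$ it has mean $N\lambda_a$. We call $\gamma$ \emph{balanced} if
\begin{equation*}
n_a(x)\in\bigl\{\lfloor N\lambda_a\rfloor,\lceil N\lambda_a\rceil\bigr\}\quad\textrm{for all } a\in X \textrm{ and all } x\in\supp\gamma.
\end{equation*}

V\"ogler \cite[Theorem 5.2]{Vo19} showed that every optimizer of \eqref{eq:Problem} is balanced provided that
\begin{equation}
\label{eq:Old}
\lambda=\overline{\lambda},\qquad v(a,a)=B \textrm{ for all } a\in X,\qquad B>M+\ell N^{\ell+1}\Delta.
\end{equation}
Her proof, the only earlier one known to us, identifies the admissible set with a polytope of coefficient vectors, building on \cite{FV18}. The cofactor formula and Hadamard's inequality bound the nonzero coefficients of its extreme points from below. A formula for two-point marginals and an analysis of the dominant quadratic part of the cost then show that an unbalanced extreme point is more expensive than a balanced competitor.

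The purpose of this note is to replace all of these steps by one comparison of two configurations in the support. The masses they carry do not affect the sign of the cost difference, so no lower bound on these masses is needed.

The principle behind the comparison is the standard $c$-monotonicity of optimal supports: exchanging particles between two configurations cannot lower their total cost. See \cite{CDD15} and, for the symmetric form, \cite[Proposition 2.4 and Remark 2.5]{CS15}. Rearrangements of this kind have been used to keep optimizers of repulsive problems away from the diagonal \cite{DP15,BCD16,CDS19} and to bound the number of particles in grand-canonical OT \cite[Section 3]{DLN22}. Balancedness is also related to the integral convexity of Favati and Tardella \cite{FT90}, which holds for diagonally dominant quadratic forms when the sum of the variables is unconstrained; see \cite{MT22}. Our contribution is the choice of the block to be exchanged, together with the resulting threshold. None of the cited results is used in the proofs.

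Section \ref{sec:Support} contains the complete proof of the support theorem and recovers the consequence for Monge optimizers drawn in \cite{Vo19}. Section \ref{sec:Model} is a supplement on the best possible threshold.

\section{Support of Optimizers for Repulsive Pair-Costs}
\label{sec:Support}

Since $M+\ell N^{\ell+1}\Delta\geq m+\ell\Delta$, condition \eqref{eq:Old} implies the hypothesis of the following theorem.

\begin{thm}[optimizers are balanced]
\label{thm:Main}
Let $N,\ell\geq2$ and let $\lambda$ be any probability measure on $X$. Assume that $v(a,a)\geq B$ for all $a\in X$, where
\begin{equation}
\label{eq:New}
B>m+\min\{\ell,2N-2\}\,\Delta.
\end{equation}
Then every optimizer $\gamma$ of \eqref{eq:Problem} is balanced.
\end{thm}

\begin{proof}
Subtracting $m$ from $v$ and $B$, we may assume that $m=0$. Then $v\geq0$ everywhere and $v\leq\Delta$ off the diagonal. It suffices to show that
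\begin{equation}
\label{eq:Claim}
|n_a(x)-n_a(y)|\leq1\quad\textrm{for all } a\in X \textrm{ and all } x,y\in\supp\gamma.
\end{equation}
Indeed, on $\supp\gamma$ the function $n_a$ is then either equal to its mean $N\lambda_a$, or it takes two consecutive integer values with the mean strictly between them.

Suppose that \eqref{eq:Claim} fails for some $a,x,y$. As $\gamma$ is symmetric, we may reorder the entries of $x$ and of $y$ freely. Collect their common entries, with multiplicity, in a possibly empty tuple $z$. Thus $x=(x',z)$ and $y=(y',z)$, where $x'$ and $y'$ have the same length and no site in common. We may assume that $x'$ occupies no more sites than $y'$, say $p$ sites. One of $x',y'$ contains $a$ at least twice, so their common length is $p+q$ with $q\geq1$. In particular,
\begin{equation}
\label{eq:p}
2p\leq\ell\qquad\textrm{and}\qquad p\leq N-1.
\end{equation}
Reordering once more, write
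\begin{equation*}
x=(s,t,z),\qquad y=(s',t',z)\qquad\textrm{with } s,s'\in X^p,\quad t,t'\in X^q,
\end{equation*}
where $s$ lists each site of $x'$ once. Now exchange $t$ and $t'$:
\begin{equation*}
\tilde x:=(s,t',z),\qquad \tilde y:=(s',t,z).
\end{equation*}
Let $I(s,t):=\sum_{i=1}^p\sum_{j=1}^q v(s_i,t_j)$ denote the interaction of two blocks. Every entry of $t$ also occurs in $s$, so $I(s,t)\geq qB$. Since $x'$ and $y'$ share no site, $I(s,t')$ and $I(s',t)$ are at most $pq\Delta$. The interactions inside the blocks and those with $z$ cancel in the cost difference, and therefore
\begin{equation}
\label{eq:Gain}
\begin{split}
c(x)+c(y)-c(\tilde x)-c(\tilde y)&=I(s,t)+I(s',t')-I(s,t')-I(s',t)\\
&\geq q\,(B-2p\Delta).
\end{split}
\end{equation}
This is positive by \eqref{eq:New} and \eqref{eq:p}. For small $\varepsilon>0$ the symmetric measure
\begin{equation*}
\gamma+\varepsilon\,S\left(\delta_{\tilde x}+\delta_{\tilde y}-\delta_x-\delta_y\right)
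\end{equation*}
is nonnegative and has the same marginals as $\gamma$, but a strictly smaller cost. This contradicts optimality.
\end{proof}

As observed in \cite{Vo19}, for certain $N$ and $\ell$ the support condition determines the optimizer. This now holds under the weaker hypothesis \eqref{eq:New}.

\begin{coro}
\label{cor:Monge}
In the setting of Theorem \ref{thm:Main}, let $\lambda=\overline{\lambda}$ and $N\equiv0$ or $\pm1\pmod{\ell}$. Let $\tau:X\to X$ be a cycle of length $\ell$. Then the only optimizer of \eqref{eq:Problem} is the symmetrized Monge state
\begin{equation*}
\gamma_\tau:=\frac1\ell\sum_{a\in X}S\delta_{(a,\tau(a),\ldots,\tau^{N-1}(a))}.
\end{equation*}
\end{coro}

\begin{proof}
An optimizer exists by compactness, and it is balanced. The measure $\gamma_\tau$ is admissible and balanced, so it remains to see that there is only one such measure. A symmetric measure is determined by the law of the vector $n=(n_a)_{a\in X}$. If $N=k\ell$, balancedness forces $n=(k,\ldots,k)$. If $N=k\ell\pm1$, it leaves the $\ell$ vectors $(k,\ldots,k)\pm e_a$, where $e_a$ is the unit vector of the site $a$. Each of them has probability $1/\ell$, because $n_a$ has mean $k\pm1/\ell$.
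\end{proof}

For $\ell=3$ this covers every $N$, and passing to two-point marginals gives \cite[Corollary 5.3]{Vo19}.

\section{A Model Problem: Two Groups of Sites and the Optimal Threshold}
\label{sec:Model}

We now ask how much is lost in \eqref{eq:Gain}. For $\ell=2$ we have $\Delta=0$, so let $\ell\geq3$. Split $X$ into two nonempty groups $Y$ and $Z$, and set
\begin{equation}
\label{eq:Model}
v(a,b):=\begin{cases}
B&\textrm{if } a=b,\\
0&\textrm{if } a\neq b \textrm{ lie in the same group},\\
1&\textrm{if } a,b \textrm{ lie in different groups}.
\end{cases}
\end{equation}
Then $m=0$ and $\Delta=1$. With $n_Z:=\sum_{a\in Z}n_a$, the cost is $c=B\sum_a\binom{n_a}{2}+n_Z(N-n_Z)$. The means of the occupation numbers are prescribed. Hence, up to an additive constant, the objective in \eqref{eq:Problem} equals
\begin{equation*}
F[\gamma]:=\frac B2\sum_{a\in X}\Var_\gamma(n_a)-\Var_\gamma(n_Z).
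\end{equation*}

\begin{thm}[optimal threshold for general marginals]
\label{thm:Sharp}
Let $N\geq2$, $\ell\geq3$ and
\begin{equation*}
\kappa:=2\min\left\{\left\lfloor\frac{\ell-1}{2}\right\rfloor,\,N-1\right\}.
\end{equation*}
\begin{enumerate}[a)]
\item Theorem \ref{thm:Main} remains true with \eqref{eq:New} replaced by $B>m+\kappa\Delta$.
\item There are groups $Y,Z$ and a marginal $\lambda$ such that, for every $B\leq\kappa$, problem \eqref{eq:Problem} with the potential \eqref{eq:Model} has an optimizer that is not balanced.
\end{enumerate}
\end{thm}

\begin{proof}
a) In the proof of Theorem \ref{thm:Main}, only the positivity of the cost difference has to be checked again. If $2p<\ell$, then $2p\leq\kappa$ and \eqref{eq:Gain} suffices. If $2p=\ell$, then $y'$ also occupies exactly $p$ sites, and we let $s'$ list them. Now $I(s',t')\geq qB$ as well, so the cost difference is at least $2q(B-p\Delta)$. This is positive, because $2\leq p\leq N-1$ gives $\kappa=2(p-1)\geq p$.

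b) Let $p:=\kappa/2$, so that $p+1\leq N$ and $2p+1\leq\ell$. Take a group $Z=\{d_0,\ldots,d_p\}$ of $p+1$ sites, and distinct sites $b_1,\ldots,b_p\in Y$. With $z:=(b_1,\ldots,b_1)\in X^{N-p-1}$, put
\begin{equation*}
x:=(b_1,\ldots,b_p,b_1,z),\qquad y:=(d_0,\ldots,d_p,z),\qquad \gamma^*:=\tfrac12S(\delta_x+\delta_y),
\end{equation*}
and let $\lambda$ be the marginal of $\gamma^*$. The mean occupation is $N-p$ at $b_1$, it is $1/2$ at the $2p$ sites $b_2,\ldots,b_p,d_0,\ldots,d_p$, and it vanishes elsewhere. Under $\gamma^*$ we have $n_{b_1}=N-p\pm1$, so $\gamma^*$ is not balanced. Moreover,
\begin{equation*}
F[\gamma^*]=\frac B2\left(1+\frac p2\right)-\frac{(p+1)^2}{4}.
\end{equation*}
A balanced admissible $\gamma$ keeps exactly $N-p$ particles at $b_1$. The other $p$ particles lie on distinct sites among the $2p$ listed above, and only $p-1$ of these sites are outside $Z$. Hence $1\leq n_Z\leq p$ on $\supp\gamma$, and
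\begin{equation*}
F[\gamma]\geq\frac B2\cdot\frac p2-\frac{(p-1)^2}{4}=F[\gamma^*]+\frac{\kappa-B}{2}\geq F[\gamma^*].
\end{equation*}
So if a balanced optimizer exists, $\gamma^*$ is optimal too. In either case some optimizer is not balanced.
\end{proof}

\begin{rem}
The marginal in part b) is in general not uniform. The same potential shows that linear growth of the threshold cannot be avoided for $\overline{\lambda}$ either.
\begin{enumerate}[1)]
\item Let $\ell\geq4$ be even, $N=k\ell$ and $|Y|=|Z|=\ell/2$. The balanced measure has $F=0$. A competitor chooses one of the two groups with equal probability, and puts $k+1$ particles on each of its sites and $k-1$ on each remaining site. This gives $F=B\ell/2-\ell^2/4$, which is negative for $B<\ell/2$. Here $\kappa=\ell-2$.
\item Let $\ell\geq2N-1$ and $|Z|=N-1$. On the support of a balanced measure we have $n_Z\leq N-1$ and thus $c\geq n_Z$, so its cost is at least $N(N-1)/\ell$. A competitor, with probability $(N-1)/\ell$, occupies every site of $Z$ and doubles a uniformly chosen one. Otherwise it occupies a uniformly chosen $N$-element subset of $Y$. It is admissible and has cost $B(N-1)/\ell$, which is smaller for $B<N$. Here $\kappa=2N-2$.
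\end{enumerate}
\end{rem}

In both families, the best factor for the uniform marginal therefore lies between $\kappa/2$ and $\kappa$. We have not determined its exact value for general $N$ and $\ell$.

\begin{thebibliography}{99}

\bibitem{BCD16}
G.~Buttazzo, T.~Champion, and L.~De~Pascale.
\newblock Continuity and estimates for multimarginal optimal transportation problems with singular costs.
\newblock arXiv:1608.08780, 2016.

\bibitem{BDG12}
G.~Buttazzo, L.~De~Pascale, and P.~Gori-Giorgi.
\newblock Optimal-transport formulation of electronic density-functional theory.
\newblock {\em Phys. Rev. A}, 85:062502, 2012.

\bibitem{CDD15}
M.~Colombo, L.~De~Pascale, and S.~Di~Marino.
\newblock Multimarginal optimal transport maps for one-dimensional repulsive costs.
\newblock {\em Canad. J. Math.}, 67:350--368, 2015.

\bibitem{CDS19}
M.~Colombo, S.~Di~Marino, and F.~Stra.
\newblock Continuity of multimarginal optimal transport with repulsive cost.
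\newblock {\em SIAM J. Math. Anal.}, 51(4):2903--2926, 2019.

\bibitem{CS15}
M.~Colombo and F.~Stra.
\newblock Counterexamples in multimarginal optimal transport with Coulomb cost and spherically symmetric data.
\newblock arXiv:1507.08522, 2015.

\bibitem{CFK13}
C.~Cotar, G.~Friesecke, and C.~Kl\"uppelberg.
\newblock Density functional theory and optimal transportation with Coulomb cost.
\newblock {\em Comm. Pure Appl. Math.}, 66(4):548--599, 2013.

\bibitem{DP15}
L.~De~Pascale.
\newblock Optimal transport with Coulomb cost. Approximation and duality.
\newblock {\em ESAIM Math. Model. Numer. Anal.}, 49(6):1643--1657, 2015.

\bibitem{DLN22}
S.~Di~Marino, M.~Lewin, and L.~Nenna.
\newblock Grand-canonical optimal transport.
\newblock arXiv:2201.06859, 2022.

\bibitem{FT90}
P.~Favati and F.~Tardella.
\newblock Convexity in nonlinear integer programming.
\newblock {\em Ricerca Operativa}, 53:3--44, 1990.

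\bibitem{FV18}
G.~Friesecke and D.~V\"ogler.
\newblock Breaking the curse of dimension in multi-marginal Kantorovich optimal transport on finite state spaces.
\newblock {\em SIAM J. Math. Anal.}, 50(4):3996--4019, 2018.

\bibitem{MT22}
K.~Murota and A.~Tamura.
\newblock Recent progress on integrally convex functions.
\newblock arXiv:2211.10912, 2022.

\bibitem{Vo19}
D.~V\"ogler.
\newblock Geometry of Kantorovich polytopes and support of optimizers for repulsive multi-marginal optimal transport on finite state spaces.
\newblock arXiv:1901.04568. Statement numbers refer to the version with this title.

\end{thebibliography}
\end{document}
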